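# Nonconvex Bregman ADMM under Relative Smoothness: Which Kernels Give Convergence, and a Variant for Every Legendre Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bregman versions of the alternating direction method of multipliers (ADMM) for nonconvex two-block problems whose differentiable term is only $L$-smooth relative to a Legendre kernel $h$. We ask when a penalty $\beta$ chosen from $L$ and $h$ alone forces the residual to vanish. For the Bregman ADMM of Tan and Guo, this is possible if and only if the symmetry coefficient $\sigma$ of $h$ is positive: $\beta>3L/\sigma$ is sufficient and $\beta\ge L/\sigma$ is necessary. Polynomial kernels are therefore admissible, and entropies are not. We then show that reversing one Bregman distance and under-relaxing gives a method for every Legendre kernel, for example with relaxation factor $4/5$ and $\beta>5L$. For each kernel, we determine exactly which relaxation factors work on all its direct sums. The residual estimates need only solvable subproblems and an objective that is bounded below. If the objective has compact level sets inside the open domain of the kernel, all cluster points are KKT points. The whole sequence converges if, in addition, the objective has the Kurdyka-Łojasiewicz property, the kernel has a continuous positive definite Hessian, and the constraint matrix is injective.

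**Keywords:** Bregman ADMM, Nonconvex Optimization, Relative Smoothness, Symmetry Coefficient, Relaxation, Kurdyka-Łojasiewicz Inequality

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n,\ y\in C}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b. \tag{1.1}$$

Here $f$ is proper and lower semicontinuous, $g$ is continuously differentiable on an open convex set $C\subseteq\mathbb R^m$, and neither function need be convex. Throughout, we write $v^k=b-Ax^k$.

The generalized ADMM of Eckstein and Bertsekas [2], with penalty $\beta>0$ and relaxation factor $\alpha>0$, is

$$\begin{cases}
x^{k+1}\in\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+y^k-b\|^2\},\\
y^{k+1}\in\arg\min_y\{g(y)-\langle\lambda^k,y\rangle+\frac\beta2\|y-\alpha v^{k+1}-(1-\alpha)y^k\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta\,(y^{k+1}-\alpha v^{k+1}-(1-\alpha)y^k).
\end{cases}\tag{1.2}$$

The classical ADMM is the case $\alpha=1$. When $\nabla g$ is globally Lipschitz, the nonconvex theory is well developed [3] [4], and Themelis and Patrinos [5] found tight thresholds for $\beta$. These thresholds depend neither on $f$ nor on the starting point.

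Poisson and quadratic inverse problems have no global Lipschitz constant. For proximal gradient methods, this difficulty was removed in [6] [7] by *relative smoothness*, which asks that $Lh\pm g$ be convex for a kernel $h$. To carry this idea over to ADMM, Tan and Guo [8] put the Bregman distance $D_h$ into the augmented Lagrangian:

$$\begin{cases}
x^{k+1}\in\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\beta D_h(y^k,b-Ax)\},\\
y^{k+1}\in\arg\min_y\{g(y)-\langle\lambda^k,y\rangle+\beta D_h(y,v^{k+1})\},\\
\lambda^{k+1}=\lambda^k-\beta\,(\nabla h(y^{k+1})-\nabla h(v^{k+1})).
\end{cases}\tag{1.3}$$

Yao and Lu [1] proposed a relaxed variant that keeps the Euclidean $x$-step of (1.2). Their theorem assumes bounded iterates, a strongly convex kernel, and a penalty of order at least $LL_h^3$, where $L_h$ is a Lipschitz constant of $\nabla h$ on a set containing the iterates. A Lipschitz constant thus reappears, and it depends on the run. The question behind this line of work remains: *can ADMM be run under relative smoothness with a penalty determined by $L$ and $h$ alone?*

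Related work addresses different questions. The Bregman ADMM of [9] keeps the quadratic penalty and adds Bregman proximal terms. Li, Zhu and Li [10] prove that it avoids strict saddles under relative smoothness, but they do not assert convergence. Wang and Banerjee [11] and Ma, Xiao and Zhao [12] use Bregman penalties for convex problems. The Bregman Douglas-Rachford method of [12] can cycle on matrix scaling problems, where both terms are nonsmooth; see [13] and the example of Ma described there.

We answer the question for (1.2), for the scheme of [1], for (1.3), and for the following scheme:

$$\begin{cases}
x^{k+1}\in\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\beta D_h(b-Ax,y^k)\},\\
y^{k+1}\in\arg\min_y\{g(y)-\langle\lambda^k,y\rangle+\beta[\alpha D_h(y,v^{k+1})+(1-\alpha)D_h(y,y^k)]\},\\
\lambda^{k+1}=\lambda^k-\beta\,(\nabla h(y^{k+1})-\alpha\nabla h(v^{k+1})-(1-\alpha)\nabla h(y^k)).
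\end{cases}\tag{1.4}$$

In (1.3) and (1.4), the minimizations are over $b-Ax\in C$ and $y\in C$.

**Remark 1.1** For $h=\frac12\|\cdot\|^2$, scheme (1.4) is (1.2). For $A=-I$, $b=0$ and $\alpha=1$, it is the method of [12] in multiplier form. Our contribution is its nonconvex analysis. Scheme (1.3) follows the account of [8] given in [1], where the penalty is written $D_h(-y,Ax-b)$. We have changed the sign of $\lambda$ and absorbed the reflection into $h$, so that $g$ and $h$ are defined on the same set.

The answer involves the symmetry coefficient $\sigma$ of $h$ and a reflection coefficient $\rho\in[\sigma,1]$, which vanishes exactly when $\sigma$ does (Definition 2.2).

i) Suppose that the penalty in the $x$-step is smaller than $D_g$ at a single pair of points. Then, for a suitable $f$, no run converges to a feasible point. Hence (1.2) and the scheme of [1] have no threshold independent of $f$, unless $g$ satisfies the global Euclidean descent inequality.

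ii) Scheme (1.3) has a threshold depending only on $L$ and $h$ if and only if $\sigma>0$. The threshold lies between $L/\sigma$ and $3L/\sigma$.

iii) Scheme (1.4) works for **every** Legendre kernel with $\alpha=4/5$ and $\beta>5L$. If $g$ is convex, $\alpha=1$ and $\beta>2L$ suffice.

iv) Scheme (1.4) has a threshold valid on all direct sums of $h$ if and only if $\alpha<1+\rho$. For the entropies and general nonconvex $g$, under-relaxation is therefore necessary.

In the positive statements, the Bregman residuals are summable. Convergence to KKT points holds under the further assumptions of Theorems 3.1 and 3.2.

Section 2 collects the facts on kernels that we need. Section 3 proves convergence and convergence rates. Section 4 proves the negative results and the resulting characterization. Section 5 concludes.

## 2. Preliminaries

For a function $\phi$ differentiable at $u$, convex or not, put
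$$D_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle .$$

**Definition 2.1** [14] A proper, lower semicontinuous, convex function $h$ on $\mathbb R^m$ is a *Legendre kernel* if it is differentiable and strictly convex on $C=\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h(u)\|\to\infty$ as $u$ tends to any boundary point of $C$. We write $h^*$ for its conjugate and $C^*=\operatorname{int}\operatorname{dom}h^*$.

**Lemma 2.1** ([14], Section 26; [15]) Let $h$ be a Legendre kernel and $u,v\in C$.

i) $h^*$ is a Legendre kernel, and $\nabla h:C\to C^*$ is a homeomorphism with inverse $\nabla h^*$.

ii) $D_h(v,u)=D_{h^*}(\nabla h(u),\nabla h(v))$, and $D_h(\cdot,u)$ has bounded level sets.

iii) If $\bar u$ is a boundary point of $C$, the derivative of $t\mapsto h(u+t(\bar u-u))$ tends to $+\infty$ as $t\uparrow1$.

**Lemma 2.2** If $v_k$ stays in a compact subset of $C$, $u_k\in C$, and $D_h(v_k,u_k)\to0$, then $u_k-v_k\to0$.

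**Proof.** The points $\nabla h(v_k)$ lie in a compact set $K\subset C^*$. For small $r>0$, the closed $r$-neighbourhood $K_r$ of $K$ lies in $C^*$. The function $D_{h^*}(\xi,\eta)$ has a positive minimum over $\eta\in K$ and $\|\xi-\eta\|=r$. By convexity in $\xi$, the same lower bound holds for $\|\xi-\eta\|\ge r$. Hence $\nabla h(u_k)-\nabla h(v_k)\to0$. The claim follows because $\nabla h^*$ is uniformly continuous on $K_r$. □

**Definition 2.2** The *symmetry coefficient* [6] of $h$ is
$$\sigma=\inf\{D_h(u,v)/D_h(v,u):u,v\in C,\ u\ne v\}\in[0,1].$$
The *reflection coefficient* $\rho$ of $h$ is the supremum of the numbers $r\ge0$ such that

$$D_{h^*}(\eta-r(\xi-\eta),\eta)\le D_{h^*}(\xi,\eta)\qquad\text{for all }\xi,\eta\in C^*. \tag{2.1}$$

The left side is $+\infty$ outside $\operatorname{dom}h^*$. By convexity and lower semicontinuity, the numbers $r$ that satisfy (2.1) form a closed interval containing $0$.

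**Lemma 2.3** We have $\sigma\le\rho\le1$. Moreover, $\sigma>0$ if and only if $\rho>0$, and in that case $C=C^*=\mathbb R^m$.

**Proof.** Suppose first that $\sigma>0$. If $C$ had a boundary point $\bar u$, then for $u\in C$ the function $\psi(t)=D_h(u+t(\bar u-u),u)$ would satisfy
$$t\psi'(t)-\psi(t)=D_\psi(0,t)\le\psi(t)/\sigma\qquad(0<t<1).$$
So $\psi(t)/t^{1+1/\sigma}$ would be nonincreasing, and $\psi$ and $\psi'$ would stay bounded as $t\uparrow1$. This contradicts Lemma 2.1 iii), so $C=\mathbb R^m$. By Lemma 2.1 ii), $h^*$ has the same symmetry coefficient, so $C^*=\mathbb R^m$ too.

For the rest of the proof, fix $\xi\ne\eta$ and let $\psi(t)=D_{h^*}(\eta+t(\xi-\eta),\eta)$. For $s>0$, define $t_\pm(s)>0$ by $\psi(t_+)=\psi(-t_-)=s$. Then
$$D_\psi(-t_-,t_+)=(t_++t_-)\,\psi'(t_+),\qquad D_\psi(t_+,-t_-)=(t_++t_-)\,|\psi'(-t_-)|.$$
Thus $\psi'(t_+)\ge\sigma|\psi'(-t_-)|$, which says that $t_-'(s)\ge\sigma t_+'(s)$. Integrating from $0$ gives $t_-\ge\sigma t_+$. At $s=\psi(1)$ this yields $\psi(-\sigma)\le\psi(1)$. Hence $\rho\ge\sigma$.

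Conversely, suppose that (2.1) holds for some $r>0$. If $C^*$ had a boundary point, we could move $\eta$ from $\xi$ towards it until $\eta+r(\eta-\xi)$ left the closure of $C^*$. So $C^*=\mathbb R^m$. Applying (2.1) twice gives $\psi(r^2)\le\psi(1)$, and hence $r\le1$.

Put $\kappa=\sqrt{1+r}$. By (2.1), $D_\psi(\kappa,1/\kappa)\le D_\psi(0,1/\kappa)$, that is, $\psi(\kappa)\le\kappa\psi'(1/\kappa)$. Convexity now gives
$$D_\psi(0,1)\le\psi'(1)\le\frac{\psi(\kappa)}{\kappa-1}\le\frac{\psi'(1/\kappa)}{1-1/\kappa}\le\frac{\psi(1)}{(1-1/\kappa)^2}.$$
Since $\psi(1)=D_\psi(1,0)$, we obtain $\sigma\ge(1-1/\kappa)^2>0$. □

**Remark 2.1** Links between the symmetry of $D_h$ and the shape of its level sets are familiar from the Monge-Ampère equation [16]. Symmetry coefficients are computed in [6] [17]. We use three cases.

i) The entropies $\sum_i(y_i\log y_i-y_i)$ and $-\sum_i\log y_i$ have $\sigma=\rho=0$, since $C\neq\mathbb R^m$.

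ii) Every polynomial Legendre kernel has $\sigma>0$. Indeed, with $\psi(t)=h(u+t(v-u))$, the two Bregman distances are $\int_0^1t\psi''dt$ and $\int_0^1(1-t)\psi''dt$. Evaluating both by an exact Gauss rule gives $\sigma\ge t_1/(1-t_1)$, where $t_1$ is the smallest node. In degree four, two nodes suffice and $\sigma\ge2-\sqrt3$.

iii) The direct sum $h_N(y_1,\dots,y_N)=\sum_ih(y_i)$ has the same $\sigma$ and $\rho$ as $h$, because the defining inequalities add over the blocks. For an entropy, $h_N$ is the same entropy in a higher dimension.

**Definition 2.3** Let $\hat\partial$ and $\partial$ denote the Fréchet and limiting subdifferentials. A *KKT point* of (1.1) is a triple $(x,y,\lambda)$ with
$$A^{\mathsf T}\lambda\in\partial f(x),\qquad\lambda=\nabla g(y),\qquad Ax+y=b.$$

**Definition 2.4** [18] A proper lower semicontinuous function $F$ has the *Kurdyka-Łojasiewicz (KL) property* at $\bar x\in\operatorname{dom}\partial F$ if there are $r>0$ and a continuous concave function $\varphi:[0,r)\to\mathbb R_+$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,r)$, such that

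$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1 \tag{2.2}$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<r$. It is a *KL function* if this holds at every such $\bar x$.

**Lemma 2.4** ([18], Lemma 6) Suppose that $F$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then (2.2) holds on a neighbourhood of $\Omega$ with a single $r$ and a single $\varphi$.

## 3. Convergence Analysis

Let $F(x)=f(x)+g(b-Ax)$ if $b-Ax\in C$, and $F(x)=+\infty$ otherwise.

**Assumption A.** The function $h$ is a Legendre kernel and $C=\operatorname{int}\operatorname{dom}h$. The functions $Lh-g$ and $\ell h+g$ are convex on $C$, where $L>0$ and $0\le\ell\le L$. The function $F$ is proper and bounded below.

**Assumption B.** The level sets of $F$ are compact.

The case $\ell=L$ is the relative smoothness of [7]. It is implied by the D-Lipschitz condition of [1]. For convex $g$, one may take $\ell=0$. When $C=\mathbb R^m$, Assumption B is coercivity. Assumption A is in force throughout this section, and Assumption B is used only where stated.

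The optimality condition of the $y$-step gives $\lambda^{k+1}=\nabla g(y^{k+1})$. We start from any $y^0\in C$ with $\lambda^0=\nabla g(y^0)$, so that $\lambda^k=\nabla g(y^k)$ for all $k$. Put
$$\varepsilon=L/\beta,\qquad\nu=\ell/\beta,\qquad G=g/\beta,\qquad p=h+G.$$
Then

$$-\nu D_h\le D_G\le\varepsilon D_h,\qquad D_p\ge(1-\nu)D_h. \tag{3.1}$$

Up to a constant, the $x$-step minimizes $F(x)+\beta c(b-Ax,y^k)$, where

$$c(v,u)=\begin{cases}D_h(u,v)-D_G(v,u)&\text{for (1.3)},\\ D_h(v,u)-D_G(v,u)&\text{for (1.4)}.\end{cases} \tag{3.2}$$

Define

$$\delta=\begin{cases}\sigma-2\varepsilon-\nu&\text{for (1.3)},\\ 1-2\varepsilon-3\nu-\omega&\text{for (1.4)},\end{cases}
\qquad
\omega=\begin{cases}1-\nu-\alpha&\text{if }\alpha\le1-\nu,\\ (\alpha+\nu-1)/\rho&\text{if }\alpha>1-\nu,\end{cases} \tag{3.3}$$

where the last quotient is $+\infty$ if $\rho=0$. Our only condition on the parameters is $\delta>0$.

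**Remark 3.1** For (1.3), $\delta>0$ means that $\sigma\beta>2L+\ell$. For (1.4), it holds for every kernel when

$$2(L+\ell)/\beta<\alpha\le1-\ell/\beta. \tag{3.4}$$

This includes $\alpha=4/5$ with $\beta>5L$. For $\ell=0$, it includes $\alpha=1$ with $\beta>2L$. Taking $\ell=L$, we also have $\delta>0$ when

$$0<\alpha<1+\rho,\qquad\beta>L\max\Big\{\frac4\alpha,\ \frac{1+5\rho}{1+\rho-\alpha}\Big\}. \tag{3.5}$$

Indeed, if $\alpha\le1-\varepsilon$, then $\delta=\alpha-4\varepsilon>0$. Otherwise (3.5) gives $0<\alpha+\varepsilon-1<\rho(1-5\varepsilon)$.

The usual analysis bounds $\|\lambda^{k+1}-\lambda^k\|$ by a multiple of $\|y^{k+1}-y^k\|$, and this is where Lipschitz constants enter. The next three lemmas avoid norms altogether. They concern one $y$-step, with arbitrary $u=y^k$ and $v=v^{k+1}$ in $C$. We write $u^+=y^{k+1}$, $\xi=\nabla h(u)$ and $\eta=\nabla h(v)$. For (1.3), we set $\alpha=1$.

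**Lemma 3.1** Let $\nu<1$, $\hat\alpha=\alpha/(1-\nu)$ and $\zeta=\xi+\hat\alpha(\eta-\xi)$. If $\zeta\in C^*$, then the $y$-subproblem has a unique solution $u^+\in C$, and

$$D_p(v,u^+)\le(1-\nu)D_{h^*}(\zeta,\eta)+(\varepsilon+\nu)D_h(v,u). \tag{3.6}$$

**Proof.** The function $\phi=G+\nu h$ is convex, and $0\le D_\phi\le(\varepsilon+\nu)D_h$. Put $z=\nabla h^*(\zeta)$. Divided by $\beta$, the objective of the $y$-subproblem has gradient
$$\nabla p(y)-\nabla G(u)-\alpha\eta-(1-\alpha)\xi=(1-\nu)(\nabla h(y)-\zeta)+\nabla\phi(y)-\nabla\phi(u).$$
Up to a constant, it therefore equals
$$\Theta(y)=(1-\nu)D_h(y,z)+D_\phi(y,u)\ge0.$$

This function is strictly convex on $C$ and has bounded level sets. Its lower semicontinuous hull attains a minimum at some point $u^+$ in the closure of $C$. The minimum value is the limit of $\Theta(u+t(u^+-u))$ as $t\uparrow1$ ([14], Theorem 7.5). If $u^+$ were a boundary point, the derivative in $t$ would tend to $+\infty$ by Lemma 2.1 iii), contradicting minimality. So $u^+\in C$ and $\nabla\Theta(u^+)=0$.

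Since $\Theta-p$ is affine, $D_p(v,u^+)=\Theta(v)-\Theta(u^+)\le\Theta(v)$. This gives (3.6). □

**Lemma 3.2** For scheme (1.4) with $\delta>0$, the $y$-step is well defined, and

$$c(v,u^+)\le c(v,u)-\delta D_h(v,u). \tag{3.7}$$

**Proof.** Since $\omega\ge0$, we have $2\varepsilon+3\nu<1$. Put $d=D_h(v,u)=D_{h^*}(\xi,\eta)$, and note that $\zeta-\eta=(1-\hat\alpha)(\xi-\eta)$.

If $\hat\alpha\le1$, then $\zeta\in C^*$, and convexity gives $D_{h^*}(\zeta,\eta)\le(1-\hat\alpha)d$.

If $\hat\alpha>1$, then $\rho>0$, so $C^*=\mathbb R^m$. Also $\hat\alpha-1=\rho\omega/(1-\nu)<\rho$. Convexity and (2.1) give $D_{h^*}(\zeta,\eta)\le(\hat\alpha-1)d/\rho$.

In both cases, Lemma 3.1 applies and $(1-\nu)D_{h^*}(\zeta,\eta)\le\omega d$. Hence
$$D_p(v,u^+)\le(\omega+\varepsilon+\nu)\,d=(1-\varepsilon-2\nu-\delta)\,d.$$
Using (3.1) and the inequality $(1+\nu)(1-\varepsilon-2\nu)\le(1-\nu)(1-\varepsilon)$, we obtain
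$$c(v,u^+)\le\frac{1+\nu}{1-\nu}D_p(v,u^+)\le(1-\varepsilon-\delta)\,d\le c(v,u)-\delta d.\qquad\square$$

**Lemma 3.3** For scheme (1.3) with $\delta>0$, the $y$-step is well defined, and (3.7) holds.

**Proof.** Here $\sigma>0$ and $\nu<1$. So $C^*=\mathbb R^m$, and $u^+$ exists by Lemma 3.1. It minimizes $D_G(\cdot,u)+D_h(\cdot,v)$, which differs from $p$ by an affine function. Let
$$T=D_G(u^+,u)+D_h(u^+,v),\qquad S=D_p(u,u^+),\qquad J=D_h(v,u^+)+D_h(u^+,v).$$
Evaluating the minimized function at $u$ and at $v$ gives

$$D_h(u,v)=T+S,\qquad D_G(v,u)=T+D_p(v,u^+). \tag{3.8}$$

Therefore $c(v,u)=S-D_p(v,u^+)$, and

$$c(v,u)-c(v,u^+)=S-J. \tag{3.9}$$

Put $\kappa=\varepsilon/\sigma$, so that $\nu\le\kappa<1$ and $D_p\ge(1-\kappa)D_h$. By (3.1) and the definition of $\sigma$, we have $D_G(v,u)\le\kappa D_h(u,v)$. Substituting (3.8) gives $(1-\kappa)T+D_p(v,u^+)\le\kappa S$, and hence

$$J+D_G(u^+,u)=T+D_h(v,u^+)\le\frac{\kappa}{1-\kappa}S=\frac{\varepsilon}{\sigma-\varepsilon}S. \tag{3.10}$$

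In addition,
$$-D_G(u^+,u)\le\frac\nu\sigma D_h(u,u^+)\le\frac{\nu}{\sigma-\varepsilon}S.$$
Adding this to (3.10) yields $S-J\ge\delta S/(\sigma-\varepsilon)$.

Finally, (3.8) and (3.10) give
$$\sigma D_h(v,u)\le D_h(u,v)=T+S\le\frac{\sigma}{\sigma-\varepsilon}S.$$
So $S-J\ge\delta D_h(v,u)$, and (3.9) completes the proof. □

We now use the value of the $x$-subproblem as a merit function, as is done with the envelopes in [5] [19]. Put
$$w^k=(x^k,y^k,\lambda^k),\qquad d_k=D_h(v^{k+1},y^k),\qquad E_k=F(x^{k+1})+\beta c(v^{k+1},y^k).$$

**Theorem 3.1** Consider (1.3) or (1.4) with $\delta>0$.

i) If the $x$-subproblems have solutions, then
$$\sum_{k\ge0}d_k\le\frac{E_0-\inf F}{\beta\delta},\qquad\text{and so}\qquad\min_{j<k}d_j\le\frac{E_0-\inf F}{\beta\delta k}.$$

ii) Under Assumption B, all subproblems have solutions, $\{w^k\}$ is bounded, $Ax^{k+1}+y^k-b\to0$, and every cluster point of $\{w^k\}$ is a KKT point.

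**Proof.** i) By (3.1), there are constants $c_1,c_2>0$ with

$$c_1D_h(v,u)\le c(v,u)\le c_2D_h(v,u). \tag{3.11}$$

We may take $(c_1,c_2)=(\sigma-\varepsilon,\,1/\sigma+\nu)$ for (1.3), and $(1-\varepsilon,\,1+\nu)$ for (1.4). The minimality of $x^{k+2}$ and (3.7) give

$$E_{k+1}\le F(x^{k+1})+\beta c(v^{k+1},y^{k+1})\le E_k-\beta\delta d_k. \tag{3.12}$$

Since $E_k\ge F(x^{k+1})\ge\inf F$, summation proves i). It also shows that $E_k$ decreases to a finite limit $E_*$.

ii) Since $c$ is nonnegative and continuous, Assumption B makes the $x$-subproblems solvable. For $k\ge1$, the points $x^k$ lie in the compact set $\{F\le E_0\}$. So the points $v^k$ lie in a compact subset of $C$. By (3.7) and (3.11),

$$D_h(v^{k+1},y^{k+1})\le(c_2/c_1)\,d_k. \tag{3.13}$$

Lemma 2.2 gives $y^k-v^{k+1}\to0$ and $y^{k+1}-v^{k+1}\to0$. Thus the points $y^k$ also lie in a compact subset of $C$, and $\{w^k\}$ is bounded.

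Let $w^{k_j+1}\to(x^*,y^*,\lambda^*)$. Then $y^{k_j}\to y^*=b-Ax^*$ and $\lambda^*=\nabla g(y^*)$. For every $x\in\operatorname{dom}F$,
$$F(x^{k_j+1})\le E_{k_j}\le F(x)+\beta c(b-Ax,y^{k_j}).$$
Passing to the limit gives
$$F(x^*)\le E_*\le F(x)+\beta c(b-Ax,y^*).$$
The choice $x=x^*$ shows that $F(x^*)=E_*$. By (3.11), the last term is $o(\|x-x^*\|)$. Hence $0\in\hat\partial F(x^*)=\hat\partial f(x^*)-A^{\mathsf T}\lambda^*$. □

The next two proofs adapt the KL arguments of [18] [20]. The KL property is required only of the objective $F$.

**Theorem 3.2** Consider (1.3) or (1.4) with $\delta>0$, under Assumption B. Suppose that $F$ is a KL function, $A$ is injective, and $h$ is $C^2$ on $C$ with positive definite Hessian. Then $\sum_{k\ge1}\|w^{k+1}-w^k\|<\infty$, and $w^k$ converges to a KKT point.

**Proof.** Below, $M$ denotes constants independent of $k$. Choose $r>0$ and a compact convex set $K\subset C$ that contains the closed $r$-balls around all the points $v^k$ ($k\geq1$) and $y^k$. On $K$, the distance $D_h(v,u)$ is comparable to $\|v-u\|^2$, and $|D_g|\le LD_h$.

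Let $u,v$ be two of these points with $\|u-v\|\le r$. Apply the identity
$$\langle\nabla g(v)-\nabla g(u),z-v\rangle=D_g(z,u)-D_g(z,v)-D_g(v,u)$$
to all $z$ with $\|z-v\|=\|u-v\|$. This gives $\|\nabla g(v)-\nabla g(u)\|\le M\|v-u\|$. Together with (3.13) and the injectivity of $A$, it follows that, for large $k$,

$$\|w^{k+1}-w^k\|\le M(\sqrt{d_k}+\sqrt{d_{k-1}}). \tag{3.14}$$

The gradient $\nabla_vc(v,u)$ is the sum of $\nabla G(u)-\nabla G(v)$ and a second term. That term is $\nabla^2h(v)(v-u)$ for (1.3), and $\nabla h(v)-\nabla h(u)$ for (1.4). The optimality condition $\beta A^{\mathsf T}\nabla_vc(v^{k+1},y^k)\in\partial F(x^{k+1})$ therefore gives, for large $k$,

$$\operatorname{dist}(0,\partial F(x^{k+1}))\le M\sqrt{d_k}. \tag{3.15}$$

Put $e_k=E_k-E_*$. If $e_k=0$ for some $k$, then (3.12) and (3.14) show that the sequence is eventually constant. Assume that $e_k>0$ for all $k$. Take $\varphi$ from Lemma 2.4, applied to the set of cluster points of $\{x^k\}$. By (3.11), either
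$$\beta c_2d_k\ge e_k/2\qquad\text{or}\qquad e_k/2\le F(x^{k+1})-E_*\le e_k.$$
In the second case, for large $k$, (2.2), (3.15) and concavity give $M\varphi'(e_k/2)\sqrt{d_k}\ge1$. In both cases, the concave function
$$\Phi(s)=2M\varphi(s/2)+2\sqrt{2\beta c_2s}$$
satisfies

$$\Phi'(e_k)\sqrt{d_k}\ge1. \tag{3.16}$$

By (3.12), $\Phi(e_k)-\Phi(e_{k+1})\ge\Phi'(e_k)\beta\delta d_k\ge\beta\delta\sqrt{d_k}$. Summing and using (3.14), we obtain, for large $k$,

$$\sum_{j>k}\|w^{j+1}-w^j\|\le M\,\Phi(e_k). \tag{3.17}$$

So $\{w^k\}$ has finite length. Its limit is a KKT point by Theorem 3.1. □

**Theorem 3.3 (Convergence rate)** In Theorem 3.2, let $w^*=(x^*,y^*,\lambda^*)$ be the limit. Suppose that $F$ has the KL property at $x^*$ with $\varphi(s)=as^{1-\theta}$, where $a>0$ and $\theta\in[0,1)$.

i) If $\theta\le1/2$, then $\|w^k-w^*\|=O(\tau^k)$ for some $\tau\in(0,1)$.

ii) If $\theta>1/2$, then $\|w^k-w^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.

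**Proof.** We may assume that $e_k>0$ for all $k$. Put $\vartheta=\max\{\theta,1/2\}$. Near $0$, we have $\Phi'(s)=O(s^{-\vartheta})$ and $\Phi(s)=O(s^{1-\vartheta})$. By (3.12) and (3.16), there is $\kappa>0$ with $e_k-e_{k+1}\ge\kappa e_k^{2\vartheta}$ for large $k$.

If $\vartheta=1/2$, then $e_k$ decays geometrically. Otherwise, convexity of $s^{1-2\theta}$ gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)\kappa$, so $e_k=O(k^{-1/(2\theta-1)})$. Both claims now follow from (3.17). □

## 4. Nonconvergence Analysis

All counterexamples below have $A=-I$ and $b=0$, so that $v^k=x^k$.

The first theorem concerns any method that maintains $\lambda^k=\nabla g(y^k)$ for $k\ge1$ and whose $x$-step is

$$x^{k+1}\in\arg\min_x\{f(x)+\langle\lambda^k,x\rangle+P(x,y^k)\}. \tag{4.1}$$

We assume that $P$ is continuous on $C\times C$, vanishes on the diagonal, and satisfies $P(v,u)=o(\|v-u\|)$ uniformly on compact sets. This covers (1.2), (1.3), (1.4) and the scheme of [1], with any relaxation factor. For the quadratic penalty, particular counterexamples below the Lipschitz threshold are given in [5]. The theorem applies to each individual $g$ and $P$.

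**Theorem 4.1** Let $g\in C^1(C)$, and suppose that $P(\bar v,\bar u)<D_g(\bar v,\bar u)$ for some $\bar u,\bar v\in C$. Then there are $r>0$ and a proper function $f$, whose domain is a finite subset of $C$, such that every run of such a method satisfies $\|x^{k+1}-y^k\|\ge r$ for all $k\ge1$.

**Proof.** Put $Q=P-D_g$. For $k\geq1$, step (4.1) minimizes $F+Q(\cdot,y^k)$, where $F=f+g$.

Let $u_i=\bar v+\frac iq(\bar u-\bar v)$ for $0\le i\le q$, and set $u_{q+1}=u_0$. Since $Q(v,u)=o(\|v-u\|)$ uniformly on this segment,
$$\sum_{i=0}^qQ(u_{i+1},u_i)=Q(\bar v,\bar u)+o(1)\qquad(q\to\infty).$$
Fix $q$ such that this sum is negative, and write the sum as $-(q+1)\gamma$. Define
$$F(u_0)=0,\qquad F(u_{i+1})=F(u_i)-Q(u_{i+1},u_i)-\gamma\quad(0\le i\le q).$$
The choice of $\gamma$ makes this consistent at $i=q$. Put $f=F-g$ at the points $u_i$, and $f=+\infty$ elsewhere.

The inequality
$$F(u_{i+1})+Q(u_{i+1},y)<F(u_i)+Q(u_i,y)$$
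holds at $y=u_i$. By continuity, there is $r>0$ such that, for every $i$, it holds whenever $\|y-u_i\|<r$. Thus $x^{k+1}=u_i$ implies $\|y^k-u_i\|\ge r$. □

**Remark 4.1** For (1.2) and the scheme of [1], a fixed $\beta$ can work for all $f$ only if $D_g(v,u)\le\frac\beta2\|v-u\|^2$ everywhere. For convex $g$ on $\mathbb R^m$, this is global Lipschitz continuity of $\nabla g$. This does not contradict the theorem stated in [1], because $f$ depends on $\beta$.

Taking $g=Lh$ shows that a penalty that works for all relatively smooth $g$ must satisfy $P(v,u)\ge LD_h(v,u)$. This explains the order of the arguments in the $x$-step of (1.4).

Scheme (1.4) with $\beta\geq L$ passes this test, but it meets a second obstruction. We construct a cycle from cyclic shifts of a single loop. The device of cyclic shifts also appears in [21] and in the example of Ma described in [13].

**Theorem 4.2** Let $h$ be a Legendre kernel, let $L>0$ and $0\le\ell\le L$, and let $\alpha,\beta>0$ satisfy $\alpha>(1+\rho)(1-\ell/\beta)$.

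i) If $C^*\ne\mathbb R^m$, there is a problem satisfying Assumptions A and B for which, from some $y^0$, the first $y$-subproblem of (1.4) has no solution.

ii) If $C^*=\mathbb R^m$, there are $N$ and a problem satisfying Assumptions A and B with kernel $h_N$ on which (1.4) has a periodic run. Along this run, all subproblems have unique solutions, $x^{k+1}\ne y^k$, and $0\notin\partial F(x^{k+1})$. If $\alpha<2$ and $\rho<1$, the cycle can be chosen to attract all nearby starting points $y^0$.

**Proof.** A problem that satisfies Assumption A with a smaller $\ell$ also satisfies it with the given one. After decreasing $\ell$ if necessary, we may therefore assume that $\nu<1$ and $\hat\alpha=\alpha/(1-\nu)>1+\rho$. If $\alpha<2$ and $\rho<1$, we may also arrange that $\hat\alpha<2$.

Write $H=h_N$ and take $g=-\ell H$. The $y$-step is then equivalent to

$$\nabla H(y^{k+1})=(1-\hat\alpha)\nabla H(y^k)+\hat\alpha\nabla H(x^{k+1}). \tag{4.2}$$

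i) Take $N=1$. Since $\hat\alpha>1$, there are $\xi,\eta\in C^*$ with $\xi+\hat\alpha(\eta-\xi)\notin C^*$. Let $y^0=\nabla h^*(\xi)$, and let $f$ be the indicator function of $\{\nabla h^*(\eta)\}$. Then (4.2) has no solution.

ii) We proceed in three steps.

*Step 1: a loop.* Since $\hat\alpha-1>\rho$, there are $\xi,\eta$ such that $\zeta=\xi+\hat\alpha(\eta-\xi)$ satisfies $D_{h^*}(\zeta,\eta)>D_{h^*}(\xi,\eta)$. Put
$$t=1/\hat\alpha\in(0,1),\qquad\psi(s)=h^*(\xi+s(\zeta-\xi)),\qquad z(s)=\nabla h^*(\xi+s(\zeta-\xi)).$$
Then $D_h(z(\tau),z(s))=D_\psi(s,\tau)$, and this quantity increases strictly as $\tau$ moves away from $s$. By this and the choice of $\xi,\eta$,

$$D_\psi(0,t)<\min\{D_\psi(1,t),\,D_\psi(0,1)\}. \tag{4.3}$$

Let $N=2q+1$, and read indices modulo $N$. Put $s_i=1-(i-1)/q$ for $1\le i\le q$, and $s_i=0$ for the other indices. Thus the loop jumps from $0$ to $1$, returns in $q$ small steps, and then rests. Define
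$$\tau_i=s_i+t(s_{i+1}-s_i),\qquad S_j=\sum_iD_\psi(s_{i+j},\tau_i).$$

For $1\le i\le q$, we have $D_\psi(s_i,\tau_i)\le(\psi'(s_i)-\psi'(s_{i+1}))/q$. Hence
$$S_0\le D_\psi(0,t)+(\psi'(1)-\psi'(0))/q.$$
For $1\le j\le q$, the term $i=1-j$ has $s_{i+j}=1$ and $\tau_i\in\{0,t\}$, so $S_j\ge D_\psi(1,t)$. For $-q\le j\le-1$, the term $i=1$ has $s_{i+j}=0$, so $S_j\ge D_\psi(0,1-t/q)$. By (4.3), we can fix $q$ so large that

$$S_j>S_0\qquad\text{for all }j\not\equiv0. \tag{4.4}$$

*Step 2: the objective.* Put $U_k=(z(s_{k+i}))_{i=1}^N$ and $V_k=(z(\tau_{k+i}))_{i=1}^N$. Then $V_k\ne U_k$ and $D_H(V_k,U_j)=S_{j-k}$. Moreover, (4.2) maps $(y^k,x^{k+1})=(U_k,V_k)$ to $y^{k+1}=U_{k+1}$.

Let $\mathcal V=\{V_1,\dots,V_N\}$, and let $K\subset C^N$ be a compact convex set whose interior contains $\mathcal V$. For $\gamma>0$ and $x\in K$, define
$$F(x)=(\beta+\ell)\max_j\{S_0-D_H(x,U_j)\}+\gamma\operatorname{dist}(x,\mathcal V).$$
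Put $f=F-g$ on $K$, and $f=+\infty$ elsewhere. Assumptions A and B hold.

By (4.4), $F$ vanishes on $\mathcal V$, and near $V_k$ the maximum is attained only at $j=k$. Thus $\partial F(V_k)$ is the closed ball of radius $\gamma$ around $(\beta+\ell)(\nabla H(U_k)-\nabla H(V_k))\ne0$. Fix $\gamma$ so small that none of these balls contains $0$.

*Step 3: the dynamics.* At $y=U_k$, the $x$-step minimizes
$$R_k(x)=F(x)+(\beta+\ell)(D_H(x,U_k)-S_0)\ \ge\ \gamma\operatorname{dist}(x,\mathcal V).$$
We have $R_k(V_j)=(\beta+\ell)(S_{k-j}-S_0)$. So $V_k$ is the unique minimizer, and the run from $y^0=U_0$ is periodic.

By the displayed bound and compactness, $R_k(x)\ge\gamma'\|x-V_k\|$ on $K$ for some $\gamma'>0$. Replacing $U_k$ by a nearby point $y$ adds an affine function of small slope to $R_k$. Hence $V_k$ remains the unique minimizer. Near the cycle, (4.2) therefore gives
$$\nabla H(y^{k+1})-\nabla H(U_{k+1})=(1-\hat\alpha)(\nabla H(y^k)-\nabla H(U_k)).$$
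The cycle is attracting when $\hat\alpha<2$. □

We can now state the characterization. Call a scheme with a given kernel and given parameters *$L$-safe* if the following holds for every problem satisfying Assumptions A and B with $\ell=L$: from every $y^0\in C$, with $\lambda^0=\nabla g(y^0)$, all subproblems are solvable and every run satisfies $Ax^{k+1}+y^k-b\to0$.

**Theorem 4.3** Let $h$ be a Legendre kernel, $L>0$ and $\alpha>0$.

i) Scheme (1.3) is $L$-safe for some $\beta$ if and only if $\sigma>0$. It is $L$-safe when $\sigma\beta>3L$, and it is not $L$-safe when $\sigma\beta<L$.

ii) There is a $\beta$ for which (1.4) is $L$-safe with all the kernels $h_N$, $N\ge1$, if and only if $\alpha<1+\rho$. In that case, every $\beta$ satisfying (3.5) works.

iii) In particular, in the sense of ii), every $\alpha<1$ is admissible for every kernel, and $\alpha=1$ is admissible if and only if $\sigma>0$. In the latter case, $\beta>(5+1/\rho)L$ is sufficient and $\beta\ge(1+1/\rho)L$ is necessary.

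**Proof.** Sufficiency in i) and ii) follows from Theorem 3.1, Remark 3.1 and Remark 2.1 iii).

If $\sigma\beta<L$, there are $\bar u,\bar v\in C$ with $\beta D_h(\bar u,\bar v)<LD_h(\bar v,\bar u)$. Theorem 4.1 with $g=Lh$ shows that (1.3) is not $L$-safe.

If $\alpha\ge1+\rho$, Theorem 4.2 with $\ell=L$ applies for every $\beta$. This proves ii). Part iii) follows from Lemma 2.3, together with (3.5) and Theorem 4.2 at $\alpha=1$. □

We finish with the two applications that motivate relative smoothness. In both, $A=-I$ and $b=0$.

**Example 4.1 (Quadratic inverse problems)** Let $g(y)=\frac14\sum_i(\langle y,Q_iy\rangle-r_i)^2$, where the matrices $Q_i$ are symmetric and not all zero. Let $h=\frac14\|y\|^4+\frac12\|y\|^2$. Then $Lh\pm g$ is convex for an explicit $L$ [7], and $\sigma\ge2-\sqrt3$.

For every proper, lower semicontinuous, semialgebraic $f$ with $f+g$ coercive, scheme (1.3) converges to a KKT point from every $y^0$ when $\beta\ge11.2L$. In contrast, Theorem 4.1 applies to (1.2) and to the scheme of [1] for every $\beta$, because $g$ grows quartically along some ray.

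**Example 4.2 (Poisson inverse problems)** Let $g(y)=\sum_i(\langle a_i,y\rangle-r_i\log\langle a_i,y\rangle)$, with nonzero vectors $a_i\ge0$ and numbers $r_i>0$. Let $h=-\sum_j\log y_j$. We may take $\ell=0$ and $L=\sum_ir_i$ [6]. For $t>0$,
$$D_g(tu,u)=L(t-1-\log t),\qquad D_h(u,tu)=m(t^{-1}-1+\log t).$$
Letting $t\to\infty$ shows that Theorem 4.1 applies to (1.3) for every $\beta$. Taking $t=2$ and $u\to0$ shows the same for the quadratic penalty.

On the other hand, Theorem 3.1 i) applies to (1.4) with $\alpha=1$ and $\beta>2L$, for every lower semicontinuous $f$ that is bounded below and finite somewhere on $C$. The $x$-subproblems are solvable because $D_h(\cdot,y)$ has compact level sets in $C$. If $f$ includes a constraint to a compact box in $C$, then Assumption B holds as well.

## 5. Conclusion

Whether a Bregman ADMM can be tuned from the relative smoothness constant depends on the penalty in its $x$-step. A quadratic penalty requires the global Euclidean descent inequality. The penalty of Tan and Guo works exactly for the kernels with positive symmetry coefficient, with a threshold of order $L/\sigma$. The reversed penalty works for every Legendre kernel once the method is under-relaxed, and its admissible relaxation factors on direct sums are exactly $0<\alpha<1+\rho$.

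Our bounds on $\beta$ do not identify the best constants; for the quadratic kernel, those of [5] are smaller. When the iterates approach the boundary of $C$, the residual estimate remains valid, but we do not prove convergence to a KKT point. For Bregman proximal methods, that question is studied in [22].

## References

[1] Yao, J.P. and Lu, M. (2025) Convergence of Generalized Bregman Alternating Direction Method of Multipliers for Nonconvex Objective with Linear Constraints. *Journal of Applied Mathematics and Physics*, **13**, 1138-1162.

[2] Eckstein, J. and Bertsekas, D.P. (1992) On the Douglas-Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators. *Mathematical Programming*, **55**, 293-318.

[3] Li, G. and Pong, T.K. (2015) Global Convergence of Splitting Methods for Nonconvex Composite Optimization. *SIAM Journal on Optimization*, **25**, 2434-2460.

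[4] Guo, K., Han, D.R. and Wu, T.T. (2017) Convergence of Alternating Direction Method for Minimizing Sum of Two Nonconvex Functions with Linear Constraints. *International Journal of Computer Mathematics*, **94**, 1653-1669.

[5] Themelis, A. and Patrinos, P. (2020) Douglas-Rachford Splitting and ADMM for Nonconvex Optimization: Tight Convergence Results. *SIAM Journal on Optimization*, **30**, 149-181.

[6] Bauschke, H.H., Bolte, J. and Teboulle, M. (2017) A Descent Lemma beyond Lipschitz Gradient Continuity: First-Order Methods Revisited and Applications. *Mathematics of Operations Research*, **42**, 330-348.

[7] Bolte, J., Sabach, S., Teboulle, M. and Vaisbourd, Y. (2018) First Order Methods beyond Convexity and Lipschitz Gradient Continuity with Applications to Quadratic Inverse Problems. *SIAM Journal on Optimization*, **28**, 2131-2151.

[8] Tan, L. and Guo, K. (2025) Bregman ADMM: A New Algorithm for Nonconvex Optimization with Linear Constraints. *Journal of Nonlinear and Variational Analysis*, **9**, 179-196.

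[9] Wang, F., Xu, Z. and Xu, H.-K. (2014) Convergence of Bregman Alternating Direction Method with Multipliers for Nonconvex Composite Problems. arXiv:1410.8625.

[10] Li, S., Zhu, Z. and Li, Q. (2026) Second-Order KKT Guarantees for Bregman ADMM in Nonconvex and Non-Lipschitz Optimization. arXiv:2606.28307.

[11] Wang, H. and Banerjee, A. (2014) Bregman Alternating Direction Method of Multipliers. *Advances in Neural Information Processing Systems*, **27**, 2816-2824.

[12] Ma, S., Xiao, L. and Zhao, R. (2025) Bregman Douglas-Rachford Splitting Method. arXiv preprint.

[13] Lemley, H. (2026) When Does BDRS Converge? Counterexamples and Convergence Theorems for Matrix Scaling and Optimal Transport. arXiv:2612.15340.

[14] Rockafellar, R.T. (1970) Convex Analysis. Princeton University Press.

[15] Bauschke, H.H. and Borwein, J.M. (1997) Legendre Functions and the Method of Random Bregman Projections. *Journal of Convex Analysis*, **4**, 27-67.

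[16] Forzani, L. and Maldonado, D. (2004) Properties of the Solutions to the Monge-Ampère Equation. *Nonlinear Analysis*, **57**, 815-829.

[17] Nilsson, M. and Giselsson, P. (2025) The Symmetry Coefficient of Positively Homogeneous Functions. arXiv:2504.18296.

[18] Bolte, J., Sabach, S. and Teboulle, M. (2014) Proximal Alternating Linearized Minimization for Nonconvex and Nonsmooth Problems. *Mathematical Programming*, **146**, 459-494.

[19] Ahookhosh, M., Themelis, A. and Patrinos, P. (2021) A Bregman Forward-Backward Linesearch Algorithm for Nonconvex Composite Optimization: Superlinear Convergence to Nonisolated Local Minima. *SIAM Journal on Optimization*, **31**, 653-685.

[20] Attouch, H. and Bolte, J. (2009) On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features. *Mathematical Programming*, **116**, 5-16.

[21] Goujaud, B., Taylor, A. and Dieuleveut, A. (2023) Provable Non-Accelerations of the Heavy-Ball Method. arXiv:2307.11291.

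[22] Chen, H., Fan, J. and So, A.M.-C. (2026) A Unified Framework for Iterate Convergence of Bregman Proximal Methods. arXiv:2608.05536.
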